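\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Bm}{\mathcal B}\newcommand{\Cm}{\mathcal C}
\newcommand{\Dm}{\mathcal D}\newcommand{\Em}{\mathcal E}
\newcommand{\Gm}{\mathcal G}\newcommand{\Ic}{\mathcal I}
\newcommand{\Jm}{\mathcal J}\newcommand{\Mm}{\mathcal M}
\newcommand{\Qm}{\mathcal Q}\newcommand{\Sm}{\mathcal S}
\newcommand{\Tm}{\mathcal T}\newcommand{\Vm}{\mathcal V}
\newcommand{\Wm}{\mathcal W}\newcommand{\Xm}{\mathcal X}
\newcommand{\Zm}{\mathcal Z}\newcommand{\R}{\mathbb R}
\newcommand{\sZ}{\mathsf Z}\newcommand{\sS}{\mathsf S}
\newcommand{\sX}{\mathsf X}
\newcommand{\SF}{\mathrm{SF}}\newcommand{\DF}{\mathrm{DF}}
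\newcommand{\OF}{\mathrm{OF}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\bun}[1]{\overset{#1}{\Longrightarrow}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Minimal Node Cardinality Disturbance Decoupling:\\ Generic Optimality of Min-Cuts for State and Dynamical Feedback, Hardness for Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known min-cut algorithms for disturbance decoupling over networks minimize the number of input and output nodes subject to graphical conditions that are only sufficient. We study the minimum over all linear time-invariant feedback laws, with no stability requirement. For state and dynamical feedback we prove that it equals the min-cut value for almost all edge weights, whether the weights are independent, symmetric or of Laplacian type. For static output feedback with independent weights and no self-loops, the min-cut value can exceed the true minimum by a factor $(n-1)/2$ on $n$ nodes. In that setting the true minimum is NP-hard to approximate within some constant factor greater than one, even for generic weights on acyclic networks of depth six. On acyclic networks of depth $L$ it can be approximated in polynomial time, for almost all weights, within a factor $(L+1)/2$.
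\end{abstract}

\section{Introduction}

In a Disturbance Decoupling Problem (DDP) one looks for a feedback law under which an unknown input has no effect on some target variables. For a linear system with given actuators and sensors, geometric control theory characterizes the existence of such a law by means of invariant subspaces \cite{BM,TSH}. On a network, the actuators and sensors often have to be placed first, and one wants as few of them as possible.

Lebon and Altafini \cite{LA} posed this minimal node cardinality problem for state feedback (DDPSF), static output feedback (DDPOF) and dynamical output feedback (DDPDF). They restricted the invariant subspaces to those spanned by sets of nodes, and reduced the restricted DDPSF and DDPDF to minimum cuts. Lebon, de Vlas, Fichte and Altafini \cite{LVFA} later did the same for the DDPOF. The restriction discards placements that do achieve decoupling, including some that work for every choice of nonzero weights. The three min-cut values are therefore only known to be upper bounds on the number of devices needed.

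Here the restriction is removed. Our main result, Theorem~\ref{thm:opt}, says that for the DDPSF and the DDPDF the min-cut value is the true minimum for almost all weights. It follows from a stronger statement, Theorem~\ref{thm:main}. If any fixed input and output matrices permit decoupling on a set of weights of positive measure, then a node set solution exists that has no more inputs and no more outputs. The matrices may act on arbitrary linear combinations of nodes. The weights may be independent, symmetric or of Laplacian type, with or without self-loops. The words ``almost all'' cannot be dropped: for prescribed rational weights, no constant-factor approximation is possible in polynomial time unless $\mathrm P=\mathrm{NP}$.

Static output feedback, which we study for independent weights without self-loops, behaves differently. The optimal node set solution may use $n-1$ devices where two suffice. No polynomial-time algorithm can remove this loss entirely unless $\mathrm P=\mathrm{NP}$: the true minimum is NP-hard to approximate within some factor $1+\varepsilon$, already for generic weights on acyclic networks of depth six. On the positive side, for acyclic networks of depth $L$ we construct a solution that is generically within a factor $(L+1)/2$ of the minimum. The node set solution has no guarantee independent of $n$, even for $L=2$.

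\noindent{\it Literature review.} Invariant sets of nodes go back to \cite{CPZW}, and the method of \cite{LA} is applied to power networks in \cite{LLA}. Example~2 of \cite{LA} shows that the node set conditions are not necessary for a given placement. The optimal values of the restricted and unrestricted problems are not compared there.

The closest earlier results concern structured systems, in which all nonzero entries are independent parameters. There the generic rank of a transfer matrix is a number of disjoint paths \cite{vdW}, and generic solvability of the DDP is expressed through the ``fixed'' coordinate subspaces of Commault, Dion and Hovelaque \cite{CDH}. For \emph{given} actuators, the least number of sensors and their possible locations are determined in \cite{CDD,DC}. The plan of our proof of Theorem~\ref{thm:main} owes much to these papers: we also isolate a fixed set of nodes and count disjoint paths at its boundary. For independent weights, our state feedback bound is close to a dual of their sensor count. What is added is the simultaneous bound on inputs and outputs, which identifies the joint optimum, and a perturbation argument that needs neither independent entries in $A$ nor generic entries in $B$ and $C$.

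Hardness for prescribed numerical data is known for minimal controllability \cite{Ols} and for static output feedback stabilization \cite{Lof}. Our hardness result for the DDPOF concerns generic weights, so the instance has to be encoded in the graph alone. It uses disjunctions of difference equations, a source of hardness familiar from Saxe's work on embedding graphs in the line \cite{Saxe}.

Section~\ref{sec:prelim} sets up the problems. State and dynamical feedback are treated in Section~\ref{sec:df}, and static output feedback in Section~\ref{sec:of}. Section~\ref{sec:ex} contains examples. All proofs are collected in the Appendices.

\section{Networks, node sets and invariant subspaces}\label{sec:prelim}

\subsection{Notation}

Let $\Gm=(\Vm,\Em)$ be a digraph with $n$ nodes and $q$ edges, where $(i,j)\in\Em$ is an edge from $i$ to $j\ne i$. The length of a path is its number of edges, and a single node counts as a path. For $\Wm\subseteq\Vm$ put $\spn{\Wm}=\mathrm{span}\{e_i: i\in\Wm\}$. As in \cite{LA}, the in-boundary $\partial_-\Wm$ and the out-boundary $\partial_+\Wm$ are the sets of tails and of heads, respectively, of the edges from $\Wm$ to $\Vm\sm\Wm$. ``Almost all'' and ``generic'' refer to Lebesgue measure.

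\subsection{Linear systems with edge parameters}

Disjoint sets $\Dm,\Tm\subseteq\Vm$ of disturbance and target nodes are given. The matrices $D$ and $T^\top$ have the columns $e_i$ with $i\in\Dm$ and $i\in\Tm$, respectively. The system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx .
\end{equation}

\begin{definition}[\textbf{Local family}]
A local family is a map $A(\theta)=A_0+\sum_{k=1}^r\theta_kM_k$, $\theta\in\R^r$, in which $A_0$ is diagonal and each $M_k$ vanishes outside a principal submatrix of order at most two. Its graph has the edge $(i,j)$, $i\ne j$, exactly when $(M_k)_{ji}\ne0$ for some $k$.
\end{definition}

The \emph{free family} of $\Gm$ has $A_0=0$ and one matrix $e_je_i^\top$ for each edge $(i,j)$. Symmetric weights are obtained from the matrices $e_je_i^\top+e_ie_j^\top$, directed Laplacian dynamics from $e_j(e_i-e_j)^\top$, and undirected Laplacian dynamics from $-(e_i-e_j)(e_i-e_j)^\top$. Fixed self-loops are placed in $A_0$, and variable ones are given by matrices $e_ie_i^\top$.

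\subsection{Solvability in terms of subspaces}

A feedback solves the DDP if the closed-loop transfer matrix from $w$ to $z$ is zero. The feedback is $u=-Fx$ in the DDPSF and $u=-Gy$ in the DDPOF. In the DDPDF it is any proper finite-dimensional linear time-invariant compensator from $y$ to $u$. As in \cite{LA,LVFA}, stability is not required. The recursions
\begin{align}
\sZ_0&=\ker T,& \sZ_{k+1}&=\ker T\cap A^{-1}(\sZ_k+\im B),\label{eq:Z}\\
\sS_0&=\im D,& \sS_{k+1}&=\im D+A(\sS_k\cap\ker C)\label{eq:S}
\end{align}
are decreasing and increasing, respectively, and reach their limits $\sZ^*$ and $\sS^*$ within $n$ steps. We use the following classical facts; see \cite[Chs.~4--6]{TSH} for (F1)--(F3) and \cite[Thm.~3.2]{HF} for (F4).
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item There is an $F$ with $(A-BF)\sZ^*\subseteq\sZ^*$. The DDPSF is solvable iff $\im D\subseteq\sZ^*$.
\item The DDPDF is solvable iff $\sS^*\subseteq\sZ^*$.
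\item $(\sS^*)^\perp$ is the limit of \eqref{eq:Z} when $(A,B,T)$ is replaced by $(A^\top,C^\top,D^\top)$.
\item The DDPOF is solvable iff some subspace $\sX$ satisfies $\im D\subseteq\sX\subseteq\ker T$, $A\sX\subseteq\sX+\im B$ and $A(\sX\cap\ker C)\subseteq\sX$.
\end{enumerate}

\subsection{Minimal cardinality problems and their node set versions}

A \emph{placement} is a pair of node sets $(\Bm,\Cm)$. It defines $B$ and $C^\top$ as the matrices with columns $e_i$ for $i\in\Bm$ and $i\in\Cm$, respectively.

\begin{definition}[\textbf{Minimal cardinalities}]
The number $\nu_\SF(A)$ is the least $|\Bm|$ for which the DDPSF is solvable. The numbers $\nu_\DF(A)$ and $\nu_\OF(A)$ are the least $|\Bm|+|\Cm|$ for which the DDPDF and the DDPOF, respectively, are solvable.
\end{definition}

By (F1) and (F2), and since a static gain is a compensator, $\nu_\SF\le\nu_\DF\le\nu_\OF$. The conditions $\Bm\cap\Dm=\Cm\cap\Tm=\emptyset$ are imposed in \cite{LA}. Our lower bounds do not use them and our constructions satisfy them, so the results hold under either convention.

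Call $(\Sm,\Zm)$ a \emph{separating pair} if $\Dm\subseteq\Sm\subseteq\Zm\subseteq\Vm\sm\Tm$. For the placement $\Bm=\partial_+\Zm$, $\Cm=\partial_-\Sm$, induction in \eqref{eq:Z} and \eqref{eq:S} gives
\begin{equation}\label{eq:suff}
\sS^*\subseteq\spn{\Sm}\subseteq\spn{\Zm}\subseteq\sZ^*\qquad\text{for every }\theta .
\end{equation}
The values computed in \cite{LA,LVFA} are
\[
\kappa_\SF=\min|\partial_+\Zm|,\qquad
\kappa_\DF=\min\bigl(|\partial_-\Sm|+|\partial_+\Zm|\bigr),\qquad
\kappa_\OF=\min_{\Sm=\Zm}\bigl(|\partial_-\Sm|+|\partial_+\Zm|\bigr),
\]
where the minima run over separating pairs. Each is an upper bound on the corresponding $\nu$.

\section{Minimal node cardinality DDP by state and dynamical feedback}\label{sec:df}

\subsection{From arbitrary solutions to node sets}

\begin{theorem}\label{thm:main}
Let $A(\theta)$ be a local family, and let $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$ be arbitrary matrices that do not depend on $\theta$. If the DDPDF is solvable for all $\theta$ in a set of positive measure, then there is a separating pair $(\Sm,\Zm)$ with
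\[
|\partial_+\Zm|\le\rank B\qquad\text{and}\qquad|\partial_-\Sm|\le\rank C .
\]
If the DDPSF is solvable on a set of positive measure, then there is a separating pair that satisfies the first inequality.
\end{theorem}

The feedback law may depend on $\theta$ in any way. Thus, hardware that remains adequate under all small changes of the weights can be replaced, without increasing either count, by a placement that is adequate for all weights. The devices may have to be moved; see Example~\ref{ex:move}.

\subsection{A min-cut/max-flow algorithm}

Polynomial solvability of the node set DDPDF is stated in \cite{LA}. For completeness we give an explicit flow network. Merging its second and third layers yields the network used for $\kappa_\OF$ in \cite{LVFA}.

Take a source, a sink, and four copies $i^1,\dots,i^4$ of each node $i$. Add
\begin{itemize}
\item arcs $i^2\to i^1$ and $i^4\to i^3$ of capacity one, and an arc $i^2\to i^3$ of infinite capacity, for each $i\in\Vm$;
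\item arcs $i^1\to j^2$ and $i^3\to j^4$ of infinite capacity, for each $(i,j)\in\Em$;
\item arcs of infinite capacity from the source to $d^2$ for $d\in\Dm$, and from $t^3$ to the sink for $t\in\Tm$.
\end{itemize}
Given a cut, let $\Xm_k$ be the set of nodes $i$ for which $i^k$ is on the source side.

\begin{proposition}\label{prop:flow}
The minimum cut has capacity $\kappa_\DF$, and for every minimum cut $(\Xm_2,\Xm_3)$ is a separating pair attaining $\kappa_\DF$. Such a pair, and likewise a pair attaining $\kappa_\SF$, can be found in $O(n(n+q))$ time.
\end{proposition}

\subsection{Optimality}

\begin{theorem}[\textbf{DDPSF and DDPDF}]\label{thm:opt}
Let $A(\theta)$ be a local family. For almost all $\theta$,
\begin{enumerate}[label=(\alph*)]
\item $\nu_\SF(A(\theta))=\kappa_\SF$ and $\nu_\DF(A(\theta))=\kappa_\DF$;
\item for all $m$ and $p$, the DDPDF is solvable with at most $m$ input nodes and at most $p$ output nodes iff some separating pair has $|\partial_+\Zm|\le m$ and $|\partial_-\Sm|\le p$.
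\end{enumerate}
In particular, for each of the two problems one can compute from the graph, in $O(n(n+q))$ time, a placement that is feasible for every $\theta$ and optimal among all placements for almost every $\theta$.
\end{theorem}

The exceptional weights cannot be included.

\begin{proposition}\label{prop:fixed}
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time algorithm that, given a rational matrix $A$, finds a feasible placement within a constant factor of $\nu_\SF(A)$, of $\nu_\DF(A)$, or of $\nu_\OF(A)$. This holds even when $|\Dm|=1$ and the graph is acyclic with no path longer than two.
\end{proposition}

\section{Minimal node cardinality DDP by static output feedback}\label{sec:of}

Throughout this section, $A(\theta)$ is the free family of $\Gm$.

\subsection{Hardness for generic weights}

Theorem~\ref{thm:opt} gives $\kappa_\DF\le\nu_\OF(A(\theta))\le\kappa_\OF$ for almost all $\theta$. Both bounds are min-cut values, but the quantity between them is intractable.

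\begin{theorem}[\textbf{DDPOF}]\label{thm:hard}
There is a constant $\varepsilon>0$ for which the following is NP-hard. Given an acyclic graph with no path longer than six, and sets $\Dm$ and $\Tm$, distinguish between the cases
\begin{enumerate}[label=(\alph*)]
\item $\nu_\OF(A(\theta))=\kappa_\DF$ for almost all $\theta$;
\item $\nu_\OF(A(\theta))\ge(1+\varepsilon)\kappa_\DF$ for almost all $\theta$.
\end{enumerate}
\end{theorem}

The idea is that a static gain cancels a group of parallel paths by creating another path of the same length. When devices are shared, their positions must therefore satisfy a system of equations. The difficulty is to show that feedback loops, which can imitate a compensator, do not offer a cheaper alternative. We do so by comparing the closed loop at two frequencies (Lemma~\ref{lem:labels}).

\subsection{Feedback synthesis on acyclic networks}

The compensator of a node set DDPDF solution reproduces the effect of the disturbances on the nodes of $\Zm\sm\Sm$. On a shallow network this effect is confined to a subspace of small dimension. A few additional sensors can then replace the compensator.

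\begin{theorem}\label{thm:approx}
Let $\Gm$ be acyclic, and let $L\ge1$ be the largest length of a $\Dm$-to-$\Tm$ path. For every $\theta$, the DDPOF is solvable with a placement such that
\[
|\Bm|+|\Cm|\le\frac{L+1}{2}\,\kappa_\DF .
\]
For rational $\theta$, the placement and the gain can be computed in polynomial time. For almost all $\theta$, the placement is within a factor $(L+1)/2$ of $\nu_\OF(A(\theta))$.
\end{theorem}

For each fixed bound $L\ge6$ on the depth, the generic problem thus has a constant-factor approximation and, unless $\mathrm P=\mathrm{NP}$, no polynomial-time approximation scheme.

\begin{remark}
Replacing $A$ by $A-\lambda I$ only shifts the variable $s$ in the closed-loop transfer matrix. Theorems~\ref{thm:hard} and~\ref{thm:approx} therefore also hold for the stable networks in which all nodes have the same leakage rate $\lambda>0$.
\end{remark}

\section{Examples}\label{sec:ex}

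In both examples $\Dm=\{d\}$, $\Tm=\{t\}$, and all edge weights are nonzero.

\begin{example}\label{ex:move}
Take the edges $(d,a)$, $(a,t)$, $(b,t)$ with weights $\theta_1,\theta_2,\theta_3$. The input $u=-(\theta_1\theta_2/\theta_3)x_d$, applied at $b$, achieves decoupling. Yet $b$ lies on no path from $d$ to $t$. So a placement can be feasible for all nonzero weights without containing a cut. Theorem~\ref{thm:main} asserts only that a cut of no larger size exists, here $\{a\}$ or $\{t\}$.
\end{example}

\begin{example}\label{ex:gap}
For $i=1,\dots,n-2$, take edges $(d,i)$ and $(i,t)$ with weights $a_i$ and $b_i$. Let $d\in\Wm\subseteq\Vm\sm\{t\}$. Every middle node belongs to $\partial_-\Wm\cup\partial_+\Wm$, and so does at least one of $d$ and $t$. The choice $\Wm=\{d\}$ then shows that $\kappa_\OF=n-1$. On the other hand, from zero initial conditions we have $x_i=(a_i/a_1)x_1$. One sensor at node $1$, one actuator at $t$, and the gain $G=\sum_ia_ib_i/a_1$ achieve decoupling. Hence $\nu_\OF=2$ generically, and $\kappa_\OF/\nu_\OF=(n-1)/2$. Theorem~\ref{thm:approx} yields at most three devices.
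\end{example}

\section{Conclusion}

For state and dynamical feedback, and for almost all weights in any local family, nothing is lost by looking only for invariant sets of nodes. For static output feedback on the free family, the same restriction can lose a factor proportional to $n$, and the unrestricted problem is NP-hard. We have not determined the best approximation ratio for the static problem, nor its complexity for Laplacian weights or independent self-loops. Closed-loop stability also remains to be incorporated.

\appendices

\section{Proofs of Section~\ref{sec:df}}

We use three standard facts of real algebraic geometry \cite{BCR}. A set defined by a first-order formula over the reals is semialgebraic. A semialgebraic set of positive measure has an interior point. Every semialgebraic set is a finite union of smooth manifolds.

By a \emph{matrix of the edge} $(i,j)$ we mean one of the $M_k$, denoted $M$, with $M_{ji}\ne0$. It satisfies
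\begin{equation}\label{eq:M}
\im M\subseteq\spn{\{i,j\}},\qquad Me_i=M_{ii}e_i+M_{ji}e_j,\qquad Me_l=0\quad(l\ne i,j).
\end{equation}
The first lemma adapts one direction of the rank theorem of \cite{vdW} to local families.

\begin{lemma}\label{lem:link}
Given $\mu$ node-disjoint paths in $\Gm$, consider the $\mu\times\mu$ submatrix of $(sI-A(\theta))^{-1}$ with columns at their first nodes and rows at their last nodes. For almost all $\theta$ it is nonsingular over $\R(s)$.
\end{lemma}
\begin{proof}
Its determinant is a polynomial in $(s,\theta)$ divided by a power of $\det(sI-A(\theta))$, so one suitable $\theta$ is enough. Choose a matrix for each edge of the paths. Set the parameters of these matrices to one and all other parameters to zero. After reordering the nodes, $A(\theta)$ is block diagonal, and each path gives a tridiagonal block with nonzero subdiagonal entries. The lower left entry of the resolvent of such a block is the product of these entries divided by the characteristic polynomial of the block. The submatrix is therefore diagonal and nonsingular.
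\end{proof}

\begin{lemma}\label{lem:pert}
Let $A'=A+\tau M$. Denote by $\sZ_k'$ and $\sS_k'$ the subspaces \eqref{eq:Z} and \eqref{eq:S} for $A'$.
\begin{enumerate}[label=(\alph*)]
\item If $\im M\subseteq\sZ_k+\im B$ for all $k<k_0$, then $\sZ'_{k_0}=\sZ_{k_0}$.
\item If $M$ vanishes on $\sS_k\cap\ker C$ for all $k<k_0$, then $\sS'_{k_0}=\sS_{k_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k<k_0$. In case (a), $\sZ_k+\im B$ has the same preimage under $A$ and $A'$. In case (b), $\sS_k\cap\ker C$ has the same image under $A$ and $A'$. Both claims follow by induction.
\end{proof}

In the next two lemmas $\Omega\subseteq\R^r$ is open and nonempty. Given $A=A(\theta)$ with $\theta\in\Omega$ and a matrix $M$ of an edge, we take $\tau\ne0$ so small that $A'=A+\tau M$ also comes from a point of $\Omega$.

\begin{lemma}\label{lem:sandwich}
Suppose that on $\Omega$ the DDPDF is solvable and the set $\Wm=\{j:e_j\in\sZ^*\}$ does not depend on $\theta$. Then $\sS^*\subseteq\spn{\Wm}$ on $\Omega$.
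\end{lemma}
\begin{proof}
Fix $\theta\in\Omega$. By (F2), $\Dm\subseteq\Wm$, so $\sS_0\subseteq\spn{\Wm}$. Moreover, $A$ maps $\spn{\Wm\sm\partial_-\Wm}$ into $\spn{\Wm}$. Hence the inclusion $\sS_k\subseteq\spn{\Wm}$ passes from $k$ to $k+1$ whenever all vectors of $\sS_k\cap\ker C$ vanish on $\partial_-\Wm$. It suffices to show that they always do.

Suppose that this first fails at $k=k_0$, and take $\xi\in\sS_{k_0}\cap\ker C$ and $i\in\partial_-\Wm$ with $\xi_i\ne0$. Then $\sS_k\subseteq\spn{\Wm}$ for $k\le k_0$. Choose an edge $(i,j)$ with $j\notin\Wm$, and a matrix $M$ of it. For $k<k_0$, the vectors of $\sS_k\cap\ker C$ vanish at both $i$ and $j$. By \eqref{eq:M} and Lemma~\ref{lem:pert}(b), $\sS'_{k_0}=\sS_{k_0}$. Applying (F2) to both $A$ and $A'$, we obtain
\begin{equation}\label{eq:both}
A\xi\in\sZ_k\quad\text{and}\quad A'\xi\in\sZ_k'\qquad\text{for all }k .
\end{equation}
Since $j\notin\Wm$, there is a first index $k_1$ with $e_j\notin\sZ_{k_1}$. For $k<k_1$ both $e_i$ and $e_j$ lie in $\sZ_k$, so $\sZ'_{k_1}=\sZ_{k_1}$ by Lemma~\ref{lem:pert}(a). Subtracting in \eqref{eq:both} and using $\xi_j=0$ gives
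\[
M\xi=\xi_i(M_{ii}e_i+M_{ji}e_j)\in\sZ_{k_1}.
\]
As $e_i\in\sZ_{k_1}$ and $\xi_iM_{ji}\ne0$, it follows that $e_j\in\sZ_{k_1}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\Wm$ be a node set with $\spn{\Wm}\subseteq\sZ^*$ on $\Omega$. Then there is a node set $\Zm$ with $\Wm\subseteq\Zm\subseteq\Vm\sm\Tm$ and $|\partial_+\Zm|\le\rank B$.
\end{lemma}
\begin{proof}
We first show that, for each $\theta\in\Omega$,
\begin{equation}\label{eq:bd}
e_j\in\sZ^*+\im B\qquad\text{for all }j\in\partial_+\Wm .
\end{equation}
If this fails for $j$, let $k_0$ be the first index with $e_j\notin\sZ_{k_0}+\im B$. Let $M$ be a matrix of an edge $(i,j)$ with $i\in\Wm$. Lemma~\ref{lem:pert}(a) gives $\sZ'_{k_0}=\sZ_{k_0}$. The vector $e_i$ lies in both $\sZ_{k_0+1}$ and $\sZ'_{k_0+1}$, so $Ae_i$ and $A'e_i$ lie in $\sZ_{k_0}+\im B$. This subspace then contains $Me_i$ and $e_i$. By \eqref{eq:M} it contains $e_j$, a contradiction.

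Take $F$ as in (F1). For $x\in\sZ^*$ we have $T(sI-A+BF)^{-1}x=0$, and therefore
\[
T(sI-A)^{-1}x=T(sI-A)^{-1}B\,F(sI-A+BF)^{-1}x .
\]
By \eqref{eq:bd}, the columns $T(sI-A)^{-1}e_j$, $j\in\partial_+\Wm$, thus lie in the column space of $T(sI-A)^{-1}B$ over $\R(s)$. This holds on all of $\Omega$. Lemma~\ref{lem:link} then shows that there are at most $\rank B$ node-disjoint paths from $\partial_+\Wm$ to $\Tm$. By Menger's theorem, some set $\Xm$ of at most $\rank B$ nodes meets every path from $\partial_+\Wm$ to $\Tm$, possibly at an endpoint.

Let $\Zm$ be the set of nodes reachable from $\Wm$ by paths that avoid $\Xm\sm\Wm$. Then $\Wm\subseteq\Zm$ and $\partial_+\Zm\subseteq\Xm$. Note that $\Wm\cap\Tm=\emptyset$, since $\sZ^*\subseteq\ker T$. If one of these paths ended in $\Tm$, its part after the last node of $\Wm$ would lead from $\partial_+\Wm$ to $\Tm$ and avoid $\Xm$. Hence $\Zm\cap\Tm=\emptyset$.
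\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Partition the set of $\theta$ for which $\sS^*\subseteq\sZ^*$ according to the value of $\Wm=\{j:e_j\in\sZ^*\}$. There are finitely many parts, and they are semialgebraic because the recursions stop within $n$ steps. One part has positive measure, so it contains a nonempty open set $\Omega$. By Lemma~\ref{lem:sandwich}, $\sS^*\subseteq\spn{\Wm}\subseteq\sZ^*$ on $\Omega$. Lemma~\ref{lem:cut} gives $\Zm$ with $\Wm\subseteq\Zm\subseteq\Vm\sm\Tm$ and $|\partial_+\Zm|\le\rank B$.

The family $A(\theta)^\top$ is local, and its graph is $\Gm$ reversed. On $\Omega$ we have $\spn{\Vm\sm\Wm}\subseteq(\sS^*)^\perp$. By (F3), Lemma~\ref{lem:cut} applies to the transposed system. It gives a set $\Zm'$ with $\Vm\sm\Wm\subseteq\Zm'\subseteq\Vm\sm\Dm$ whose out-boundary in the reversed graph has at most $\rank C$ nodes. For $\Sm=\Vm\sm\Zm'$ that boundary is $\partial_-\Sm$, and $\Dm\subseteq\Sm\subseteq\Wm\subseteq\Zm$.

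For the DDPSF, take $C=I$. Then $\sS^*=\im D$, so the conditions in (F1) and (F2) coincide.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:flow}}]
A cut has finite capacity iff $(\Xm_2,\Xm_3)$ is a separating pair, all out-neighbors of $\Xm_1$ are in $\Xm_2$, and all out-neighbors of $\Xm_3$ are in $\Xm_4$. Its capacity is then $|\Xm_2\sm\Xm_1|+|\Xm_4\sm\Xm_3|$, and we have $\partial_-\Xm_2\subseteq\Xm_2\sm\Xm_1$ and $\partial_+\Xm_3\subseteq\Xm_4\sm\Xm_3$. Conversely, a separating pair gives the cut
\[
(\Xm_1,\Xm_2,\Xm_3,\Xm_4)=(\Sm\sm\partial_-\Sm,\ \Sm,\ \Zm,\ \Zm\cup\partial_+\Zm)
\]
of capacity $|\partial_-\Sm|+|\partial_+\Zm|$. This proves the first claim. The pair $(\Dm,\Dm)$ shows that $\kappa_\DF\le n$. So at most $n$ flow augmentations are needed, each taking $O(n+q)$ time. For $\kappa_\SF$, give the arcs $i^2\to i^1$ capacity zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
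For each placement and each of the two problems, consider the semialgebraic set of $\theta$ on which the problem is solvable. Remove from $\R^r$ those among these finitely many sets that have measure zero. At any remaining $\theta$, every feasible placement satisfies the hypothesis of Theorem~\ref{thm:main}. This gives the lower bounds in (a) and the necessity in (b). The converse statements follow from \eqref{eq:suff}, and the algorithm is that of Proposition~\ref{prop:flow}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fixed}}]
Let $H\xi=b$, with $b\ne0$, be a solvable rational system in $k$ unknowns. Let $\sigma$ be the least number of nonzero entries in a solution. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a solution whose number of nonzero entries is within a constant factor of $\sigma$ \cite{AK}.

Compute any solution $a$. Take a disturbance node $d$, middle nodes $1,\dots,k$, and $k+1$ target nodes for each row of $H$. The edge $(d,i)$ has weight $a_i$, and the edge from $i$ to a target of row $l$ has weight $H_{li}$. Edges of weight zero are omitted.

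If $H\xi=b$, measure $d$ and apply the input $-\xi_ix_d$ at each $i$ with $\xi_i\neq 0$. The closed-loop matrix maps $e_d$ to the vector $a-\xi$ on the middle nodes, and it maps this vector to zero. Hence $\nu_\OF\le\sigma+1\le2\sigma$.

Conversely, let $F$ solve the DDPSF with $|\Bm|\le k$. The middle part of $(A-BF)e_d$ is $a-\xi$ for some $\xi$ supported in $\Bm$. Each row $l$ has a target $t\notin\Bm$, and $0=e_t^\top(A-BF)^2e_d=(H(a-\xi))_l$. So $H\xi=b$. Any feasible placement for any of the three problems thus yields a solution with at most $|\Bm|$ nonzero entries: use Gaussian elimination on the columns in $\Bm$ if $|\Bm|\le k$, and take $a$ otherwise. Since $\nu_\SF\le\nu_\DF\le\nu_\OF\le2\sigma$, the claim follows.
\end{proof}

\section{Proofs of Section~\ref{sec:of}}

\subsection{The reduction}

Consider CNF formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. By \cite[Sec.~2.1]{Feige}, there is $\delta\in(0,1)$ such that it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses. Fix such a formula, with $c$ clauses.

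\emph{Constraints.} Let $\Ic$ contain two indices for each variable, namely its two literals, and three indices $\gamma_1,\gamma_2,\gamma_3$ for each clause $\gamma$. To each $a\in\Ic$ we attach a real unknown $h_a$. For each clause $\gamma=\lambda_1\vee\lambda_2\vee\lambda_3$ and each $k$ modulo $3$, we impose the constraint
\begin{equation}\label{eq:constraint}
h_{\lambda_k}-h_{\neg\lambda_k}=1\qquad\text{or}\qquad h_{\gamma_k}-h_{\gamma_{k+1}}=1 .
\end{equation}
Let $\Qm$ be the set of these constraints. We write $v\in\Qm$ as ``$h_a-h_b=1$ or $h_{a'}-h_{b'}=1$'', where the four indices are distinct and depend on $v$. Put
\[
N=|\Ic|+|\Qm|=6c/5+3c+3c\le8c .
\]

\emph{Network.} The \emph{hubs} are nodes $d_a,t_a$ for $a\in\Ic$, and nodes $d_v,v,t_v$ for $v\in\Qm$. The nodes $d_a,d_v$ form $\Dm$ and the nodes $t_a,t_v$ form $\Tm$, so $|\Dm|=|\Tm|=N$. A \emph{bundle} $i\bun{\ell}j$ consists of $3N$ paths from hub $i$ to hub $j$, each with $\ell$ new interior nodes. We insert the bundle $d_a\bun2t_a$ for each $a\in\Ic$, and for each $v\in\Qm$ the bundles
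\begin{equation}\label{eq:bundles}
d_a\bun2v,\quad d_b\bun1v,\quad d_v\bun1v,\qquad
v\bun1t_{a'},\quad v\bun2t_{b'},\quad v\bun1t_v .
\end{equation}
Finally, using new nodes, we attach a path $i\to i^{+1}\to i^{+2}$ to each $i\in\Dm\cup\Qm$, and a path $j^{-2}\to j^{-1}\to j$ to each $j\in\Tm\cup\Qm$. We set $i^{+0}=i$ and $j^{-0}=j$.

The graph is acyclic, has $O(N^2)$ nodes, and has no path longer than six. It contains $N$ node-disjoint $\Dm$-to-$\Tm$ paths, from $d_a$ to $t_a$ and from $d_v$ through $v$ to $t_v$. For any separating pair, each of them meets both $\partial_-\Sm$ and $\partial_+\Zm$. The pair $(\Dm,\Vm\sm\Tm)$ attains the resulting bound, so
\begin{equation}\label{eq:2N}
\kappa_\DF=2N .
\end{equation}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then some placement with $|\Bm|=|\Cm|=N$ solves the DDPOF whenever all weights are nonzero.
\end{lemma}
\begin{proof}
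Fix a satisfying assignment. Put $h_\lambda=1$ on true literals and $h_\lambda=0$ on false ones. In each clause choose a true literal $\lambda_k$, and set $(h_{\gamma_{k+1}},h_{\gamma_{k+2}},h_{\gamma_k})=(2,1,0)$. All constraints \eqref{eq:constraint} now hold. Let $\Qm_1$ be the set of those whose first equation holds, and let $\Qm_2=\Qm\sm\Qm_1$. Define
\begin{align*}
\alpha(d_a)&=h_a,&\beta(t_a)&=2-h_a&&(a\in\Ic),\\
\alpha(d_v)&=h_b,&\beta(v)&=1-h_b&&(v\in\Qm_1),\\
\alpha(v)&=h_{b'},&\beta(t_v)&=1-h_{b'}&&(v\in\Qm_2).
\end{align*}
These numbers lie in $\{0,1,2\}$, since $h_b\le1$ in the second line and $h_{b'}\le1$ in the third. Place sensors at the $N$ nodes $i^{+\alpha(i)}$ and actuators at the $N$ nodes $j^{-\beta(j)}$.

Call a bundle \emph{crossing} if it goes from $\Dm\cup\Qm_2$ to $\Tm\cup\Qm_1$. The crossing bundles are $d_a\bun2t_a$, those entering $\Qm_1$, and those leaving $\Qm_2$. By \eqref{eq:bundles}, each crossing bundle $i\bun{\ell}j$ satisfies $\alpha(i)+\beta(j)=\ell$.

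Take Laplace transforms with zero initial state. This bundle contributes a term $c_0s^{-\ell}x_i$ to $sx_j$. The sensor of $i$ reads $c_1s^{-\alpha(i)}x_i$, and the input $u_j$ of the actuator of $j$ contributes $c_2s^{-\beta(j)}u_j$ to $sx_j$. Here $c_0,c_1,c_2$ are constants with $c_1c_2\ne0$. The gain entry $G_{ji}=c_0/(c_1c_2)$ therefore cancels the bundle. Distinct bundles use distinct entries, and we set all other entries to zero. In closed loop this gives $x_v=0$ for $v\in\Qm_1$, and then $x_t=0$ for $t\in\Tm$.
\end{proof}

The next lemma recovers most of the numbers $\alpha,\beta$ from an arbitrary solution of low cost.

\begin{lemma}\label{lem:labels}
Suppose that a placement with $m<3N$ inputs and $p$ outputs solves the DDPOF on a set of weights of positive measure. Then $m,p\ge N$. Moreover, with $\Delta=m+p-2N$, there are partially defined functions $\alpha,\beta$ from the hubs to $\R\cup\{-\infty\}$ such that
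\begin{enumerate}[label=(\alph*)]
\item $\alpha(i)+\beta(j)=\ell$ for each bundle $i\bun{\ell}j$ for which both terms are defined;
\item $\alpha$ is undefined on at most $p-N$ nodes of $\Dm$, and $\beta$ is undefined on at most $m-N$ nodes of $\Tm$;
\item the set $\Jm$ of nodes of $\Qm$ on which both functions are undefined has at most $3\Delta/2$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a smooth family of gains.} The pairs $(\theta,G)$ with $T(A(\theta)-BGC)^kD=0$ for $0\le k<n$ form an algebraic set. This set is a finite union of smooth manifolds, and one of them has a projection onto the $\theta$-space of positive measure. By Sard's theorem, the projection is a submersion at some point of that manifold. So there is a smooth decoupling gain $G(\theta)$ on a nonempty open set.

Put $R_0=(sI-A)^{-1}$ and $R=(sI-A+BGC)^{-1}$, and
\[
P=TR_0D,\quad U=TRB,\quad Y=CRD,\quad f_j=TRe_j,\quad g_i=e_i^\top RD .
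\]
Using Lemma~\ref{lem:link}, fix $\theta$ in the open set such that all weights are nonzero and $\det P\not\equiv0$. Choose a large real $s_1$ and put $s_2=2s_1$. We may assume that $R_0$ and $R$ are defined, and $P$ is nonsingular, at both points. Since $sR(s)\to I$ as $s\to\infty$, we may also assume that all principal submatrices of $R(s_1)$ are nonsingular. From $TRD=0$ and
\begin{equation}\label{eq:res}
R_0-R=RBGCR_0=R_0BGCR
\end{equation}
we get $P=UGCR_0D=TR_0BGY$. Hence $U$ and $Y$ have rank $N$ at $s_1$ and at $s_2$. In particular $m,p\ge N$.

\emph{Step 2: one identity for each bundle.} As $m<3N$, each bundle $i\bun{\ell}j$ has a path with no input at its interior nodes. Let $l$ be the last interior node of this path. The rows of the identity $(sI-A+BGC)RD=D$ at the interior nodes give $g_l=c_0s^{-\ell}g_i$, with a constant $c_0\ne0$. Differentiating $TRD=0$ with respect to the weight of the edge $(l,j)$ gives $f_jg_l=UG'Y$, where $G'$ is the corresponding partial derivative of $G$. Thus there is a real matrix $\Gamma$, depending on the bundle but not on $s$, such that
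\begin{equation}\label{eq:first}
s^{-\ell}f_j(s)g_i(s)=U(s)\,\Gamma\,Y(s).
\end{equation}

\emph{Step 3: comparison of the two frequencies.} Let $\Pi$ and $\Pi'$ be the orthogonal projectors of $\R^N$ with kernels $U(s_1)\ker U(s_2)$ and $Y(s_1)^\top\ker Y(s_2)^\top$, respectively. Then
\begin{equation}\label{eq:ker}
\dim\ker\Pi\le m-N,\qquad\dim\ker\Pi'\le p-N .
\end{equation}
Since $\Pi U(s_1)$ vanishes on $\ker U(s_2)$, there is a matrix $\Phi$ with $\Pi U(s_1)=\Phi U(s_2)$. In the same way, $Y(s_1)\Pi'=Y(s_2)\Psi$ for some $\Psi$. Evaluating \eqref{eq:first} at $s_1$ and $s_2$, we obtain
\begin{equation}\label{eq:two}
2^\ell\,\Pi f_j(s_1)\,g_i(s_1)\Pi'=\Phi f_j(s_2)\,g_i(s_2)\Psi .
\end{equation}
With Euclidean norms, define
\[
\alpha(i)=\log_2\frac{\|g_i(s_2)\Psi\|}{\|g_i(s_1)\Pi'\|},\qquad
\beta(j)=\log_2\frac{\|\Phi f_j(s_2)\|}{\|\Pi f_j(s_1)\|},
\]
each whenever its denominator is nonzero. The Frobenius norm of a column times a row is the product of their norms, so \eqref{eq:two} gives (a).

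The vectors $f_t(s_1)$, $t\in\Tm$, are the columns of a principal submatrix of $R(s_1)$, so they are linearly independent. By \eqref{eq:ker}, at most $m-N$ of them lie in $\ker\Pi$. The same argument applies to the rows $g_d(s_1)$, $d\in\Dm$. This proves (b).

\emph{Step 4: a rank count.} In this step all matrices are evaluated at $s_1$. Let $E$ have the columns $e_v$, $v\in\Jm$, and put $\Lambda=[\,T^\top\ E\,]^\top$. By the definition of $\Jm$ and by \eqref{eq:ker},
\[
\rank TRE\le m-N,\qquad\rank E^\top RD\le p-N .
\]
Each path of $\Gm$ from $d_v$ to $\Tm\cup\Jm$ begins with a path of the bundle $d_v\bun1v$. Expanding $R_0=\sum_kA^ks_1^{-k-1}$, we see that $\Lambda R_0e_{d_v}$ is a scalar multiple of $\Lambda R_0e_v$. The scalar is nonzero, because $P$ has no zero column. Hence $\Lambda R_0E=\Lambda R_0DX$ for some matrix $X$. With $P'=E^\top R_0D$, and using $TRD=0$, we have
\[
\begin{bmatrix}P&PX\\P'&P'X-E^\top RE\end{bmatrix}
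=\Lambda(R_0-R)\begin{bmatrix}D&E\end{bmatrix}
+\begin{bmatrix}0&TRE\\E^\top RD&0\end{bmatrix}.
\]
On the left, the Schur complement of $P$ is $-E^\top RE$, which is nonsingular. So the left side has rank $N+|\Jm|$. By \eqref{eq:res}, the first term on the right has rank at most $\min\{m,p\}\le N+\Delta/2$. The second term has rank at most $\Delta$. This proves (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
Set $\varepsilon=\delta/112$. If the formula is satisfiable, Lemma~\ref{lem:yes}, equation \eqref{eq:2N} and Theorem~\ref{thm:opt} give case (a).

Suppose now that every assignment violates at least $\delta c$ clauses. There are finitely many placements, so it suffices to show that $m+p\ge(1+\varepsilon)2N$ for each placement that is feasible on a set of positive measure. This is clear if $m\ge3N$. Otherwise we apply Lemma~\ref{lem:labels}.

Call $a\in\Ic$ \emph{good} if $\alpha(d_a)$ and $\beta(t_a)$ are both defined. At most $\Delta$ indices are not good. For good $a$ put $h_a=\alpha(d_a)$. The bundle $d_a\bun2t_a$ shows that $h_a$ is finite and that $\beta(t_a)=2-h_a$. For the other indices put $h_a=0$.

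Let $v\in\Qm\sm\Jm$ have four good indices. If $\beta(v)$ is defined, then \eqref{eq:bundles} gives $h_a+\beta(v)=2$ and $h_b+\beta(v)=1$, so $h_a-h_b=1$. If $\alpha(v)$ is defined, then $\alpha(v)+2-h_{a'}=1$ and $\alpha(v)+2-h_{b'}=2$, so $h_{a'}-h_{b'}=1$. In both cases $h$ satisfies $v$. Each index appears in the constraints of at most five clauses. Therefore all but at most $5\Delta+3\Delta/2\le7\Delta$ clauses have their three constraints satisfied.

Declare a variable $x$ true iff $h_x>h_{\neg x}$. The three equations $h_{\gamma_k}-h_{\gamma_{k+1}}=1$ of a clause cannot hold together, since their left sides add up to zero. So if the three constraints of a clause are satisfied, then $h_{\lambda_k}-h_{\neg\lambda_k}=1$ for some $k$, and the literal $\lambda_k$ is true. The assignment thus violates at most $7\Delta$ clauses. It follows that $7\Delta\ge\delta c\ge\delta N/8$, that is, $\Delta\ge2N\varepsilon$. This is case (b).
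\end{proof}

\subsection{The approximation algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:approx}}]
Delete all nodes that lie on no $\Dm$-to-$\Tm$ path. This does not increase $\kappa_\DF$, because separating pairs can be intersected with the remaining nodes. A static solution for the smaller network also solves the original problem. Indeed, its feedback edges join remaining nodes. So each node on a closed-loop walk from $\Dm$ to $\Tm$ is reachable from $\Dm$, and reaches $\Tm$, already in $\Gm$. The matrices $T(A-BGC)^kD$ therefore involve only remaining nodes. From now on we work in the smaller network.

Take a separating pair $(\Sm,\Zm)$ attaining $\kappa_\DF$. Put $p=|\partial_-\Sm|$, $m=|\partial_+\Zm|$ and $\Mm=\Zm\sm\Sm$, and denote blocks of $A$ by subscripts. The set $\Mm$ is disjoint from $\Dm\cup\Tm$. A path with $L$ nodes inside $\Mm$ would thus extend to a $\Dm$-to-$\Tm$ path of length at least $L+1$. Hence $A_{\Mm\Mm}^{L-1}=0$; for $L=1$ this means that $\Mm$ is empty. Since $A_{\Mm\Sm}$ has at most $p$ nonzero columns, the subspace
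\[
\mathsf R=\sum_{k\ge0}A_{\Mm\Mm}^k\im A_{\Mm\Sm}\subseteq\spn{\Mm}
\]
has dimension at most $(L-1)p$. Choose a set $\Cm'\subseteq\Mm$ of $\dim\mathsf R$ nodes such that no nonzero vector of $\mathsf R$ vanishes on $\Cm'$. Put
\[
\sX=\spn{\Sm}\oplus\mathsf R,\qquad\Bm=\partial_+\Zm,\qquad\Cm=\partial_-\Sm\cup\Cm' .
\]
Clearly $\im D\subseteq\sX\subseteq\ker T$. For $x\in\sX$, the $\Mm$-part of $Ax$ lies in $\mathsf R$, and the part of $Ax$ outside $\Zm$ is supported in $\Bm$. So $A\sX\subseteq\sX+\im B$. Moreover $\sX\cap\ker C=\spn{\Sm\sm\partial_-\Sm}$, which $A$ maps into $\spn{\Sm}\subseteq\sX$. By (F4), the DDPOF is solvable with at most $m+p+(L-1)p$ devices.

Transposition of the closed-loop transfer matrix reverses the graph and exchanges inputs with outputs and $\Dm$ with $\Tm$. Applying the construction to the transposed system and to the pair $(\Vm\sm\Zm,\Vm\sm\Sm)$ therefore gives a solution with at most $m+p+(L-1)m$ devices. The smaller of the two bounds is at most their mean, $(L+1)(m+p)/2$.

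The construction needs one minimum cut and Gaussian elimination. The gain is found from $(A-BGC)\sX\subseteq\sX$, which is a linear system in $G$. Finally, $\kappa_\DF=\nu_\DF\le\nu_\OF$ holds in the original network for almost all $\theta$, by Theorem~\ref{thm:opt}.
\end{proof}

\end{document}
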